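\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\tp}{^{\intercal}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A Multiplier-Free Tightness Proof for Gaussian-Mixture Steering Under Noise Preview}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a simpler proof of the main result of Sivaramakrishnan, Pilipovsky, and Phillips on steering a linear system between Gaussian mixtures under previewed mixture noise.
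The setting has invertible state matrices and known noise labels of positive probability.
The result is that their semi-definite relaxation is tight at every optimum with positive-definite state covariances, and that the policy recovered from such optima attains the terminal means and covariances.
We replace the optimality conditions of the original proof by a dimension count.
A state-input moment matrix of excess rank has in its range a direction in which the input only reverses the sign of the next state.
Second moments do not see this sign, so dropping that input preserves feasibility and lowers the cost.
The argument uses no duality, and it needs feasibility where the original needs strict feasibility.
\end{abstract}

\section{Introduction}\label{sec:intro}

This letter concerns the convex synthesis of \cite{source}, which steers a discrete-time linear time-varying system between Gaussian mixture models (GMMs) with a policy indexed by the component of a previewed GMM disturbance.
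The synthesis solves a quadratic program (QP) and a semi-definite program (SDP) for each pair of boundary components, and then one linear program (LP).
It is justified by \cite[Prop.~1]{source}, whose substance is that the matrix inequality in the SDP is tight at the optimum.

Tightness in covariance steering is usually proved through the dual problem \cite{balci2022exact,liu}.
Strict feasibility provides multipliers, two stationarity conditions are combined to show that one multiplier is nonsingular, and complementary slackness forces the slack to vanish.
This scheme has been carried to chance constraints \cite{rapakoulias2023}, to Markov jump systems \cite{shrivastava}, and to mixture noise in \cite{source}.
Primal arguments are known in neighboring settings.
The one in \cite{kumagai} deletes the part of the input that is uncorrelated with the state, which shrinks later covariances and so suits covariance upper bounds.
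The one in \cite[Thm.~3]{pilipovsky} is premised on the relaxation variables entering only the cost and the semi-definite constraints.
Neither covers the SDP of \cite{source}, where the slack feeds a recursion that must end at a prescribed covariance.

\textit{The contribution of this letter is a proof of \cite[Prop.~1]{source} in which tightness follows from one dimension count and one rank-one exchange.}
The exchange alters a single matrix at a single step and leaves every state covariance in place.
It needs no multipliers, optimality conditions, or constraint qualification.
We keep the remaining conditions of \cite{source}, namely invertible state matrices, known labels of positive probability, and positive-definite state covariances at the optimum.
We also show that the last of these is automatic under strict feasibility, and we give targets for which the exchange applies but the multipliers of the original proof do not exist.

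The ingredients have precedents.
Freezing two consecutive covariances and varying the step between them appears in \cite[Prop.~2]{balci2022mixed}, and perturbing a matrix along its range is standard in SDP rank reduction \cite{pataki}.
The exchange is a second-moment analogue of the two-point swap in optimal transport, and the dimension count is a linear form of Minty's diagonal coordinates \cite{minty}, used in \cite{mccann} to bound the dimension of optimal plans.
To our knowledge, this argument has not been applied to the covariance steering SDP.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Notation}

We write $[M] := \{1,\dots,M\}$, $\Z_{a:b} := \{a,\dots,b\}$, $\succeq$ for the Loewner order, and $(z,u)$ for the column that stacks $z$ above $u$.
If $P\succeq 0$ and $\xi\in\range(P)$, then
\begin{equation}\label{eq:range}
  P \succeq \varepsilon\,\xi\xi\tp \quad\text{for some } \varepsilon>0,
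\end{equation}
because $\xi = Py$ gives $(\xi\tp x)^2 \le (y\tp Py)(x\tp Px)$ for all $x$ by Cauchy--Schwarz.

\subsection{Problem Statement}

The formulation is that of \cite{source}.
For $k\in\Z_{0:T-1}$, the state $\bfx_k\in\R^n$ and input $\bfu_k\in\R^m$ obey
\begin{equation}\label{eq:sys}
  \bfx_{k+1} = A_k\bfx_k + B_k\bfu_k + G_k\bfw_k .
\end{equation}
The disturbance has a label $J_k\in[M_k]$ with $\Pr(J_k=l)=\alpha_{k,l}$, and given $J_k=l$ its law is $\Ncal(\mu_{\bfw_k,l},\Sigma_{\bfw_k,l})$ with $\Sigma_{\bfw_k,l}\succ0$.
Its mean is $\bar\mu_{\bfw_k} := \sum_l\alpha_{k,l}\mu_{\bfw_k,l}$.
As in \cite[Prop.~1]{source}, the controller is given the true label $J_k$ at step $k$.

\begin{assum}\label{as:noise}
The random elements $\bfx_0$, $(J_0,\bfw_0)$, \dots, $(J_{T-1},\bfw_{T-1})$ are independent.
\end{assum}
\begin{assum}\label{as:inv}
Every $A_k$ is invertible and every $\alpha_{k,l}$ is positive.
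\end{assum}

The initial law is $\sum_{i\in[N_0]}\alpha^0_i\,\Ncal(\mu^0_i,\Sigma^0_i)$, and the target has weights $\alpha^f_j$, means $\mu^f_j$, and covariances $\Sigma^f_j$ for $j\in[N_f]$, where $\Sigma^0_i,\Sigma^f_j\succ0$.
The controller assigns the state to a random pair $(i,j)$.
The pair in force at the last step must satisfy $\Pr(j)=\alpha^f_j$ and, whenever it has positive probability,
\begin{equation}\label{eq:terminal}
  \E[\bfx_T\mid i,j]=\mu^f_j,\qquad \Cov(\bfx_T\mid i,j)=\Sigma^f_j .
\end{equation}
The cost weights the deviation from a reference $x_{d,k}$ by $Q_k\succ0$ and the input by $R_k\succ0$.

\section{Tightness by a Rank-One Exchange}\label{sec:method}

\subsection{Control Law Synthesis}

We recall the three programs of \cite{source}, omitting the superscript $ij$ while the pair is fixed.
The mean is steered by the QP
\begin{subequations}\label{eq:QP}
\begin{align}
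  \mathrm{min.}\ & \sum_{k=0}^{T-1}\big[(\mu_k-x_{d,k})\tp Q_k(\mu_k-x_{d,k}) + v_k\tp R_kv_k\big]\\
  \mathrm{s.t.}\ & \mu_{k+1}=A_k\mu_k+B_kv_k+G_k\bar\mu_{\bfw_k},\label{eq:mean}\\
  & \mu_0=\mu^0_i,\quad \mu_T=\mu^f_j .
\end{align}
\end{subequations}
The covariance is steered in the lifted state $\zeta_k := (\bfx_k-\mu_k,1)$, a device also used in \cite{wang}.
With $d_k(l) := G_k(\mu_{\bfw_k,l}-\bar\mu_{\bfw_k})$, let
\begin{equation*}
  \hat A_k(l) := \begin{bmatrix}A_k & d_k(l)\\ 0 & 1\end{bmatrix},\
  \hat B_k := \begin{bmatrix}B_k\\ 0\end{bmatrix},\
  \hat G_k := \begin{bmatrix}G_k\\ 0\end{bmatrix},
\end{equation*}
and $F_k(l) := [\,\hat A_k(l)\ \ \hat B_k\,]$.
The decision variables are $\hat\Sigma_k=\blkdiag(\Sigma_k,1)$, $\hat U_k(l)=[\,U_k(l)\ \ \tilde v_k(l)\,]$, and $\hat Y_k(l)$, which we collect in the symmetric matrices
\begin{equation*}
  P_k(l) := \begin{bmatrix}\hat\Sigma_k & \hat U_k(l)\tp\\ \hat U_k(l) & \hat Y_k(l)\end{bmatrix}.
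\end{equation*}
In this notation, the SDP \cite[Eq.~(25)]{source} reads
\begin{subequations}\label{eq:SDP}
\begin{align}
  \mathrm{min.}\ & \sum_{k=0}^{T-1}\Big[\tr(Q_k\Sigma_k)+\sum_{l}\alpha_{k,l}\tr\big(R_k\hat Y_k(l)\big)\Big]\\
  \mathrm{s.t.}\ & \hat\Sigma_{k+1}=\sum_{l}\alpha_{k,l}\Big[F_k(l)P_k(l)F_k(l)\tp \nonumber\\
  &\hspace{9em}+\hat G_k\Sigma_{\bfw_k,l}\hat G_k\tp\Big],\label{eq:rec}\\
  & P_k(l)\succeq0,\label{eq:lmi}\\
  & \textstyle\sum_l\alpha_{k,l}\tilde v_k(l)=0,\quad \Sigma_0=\Sigma^0_i,\quad \Sigma_T=\Sigma^f_j,
\end{align}
\end{subequations}
for $k\in\Z_{0:T-1}$ and $l\in[M_k]$.
It is \emph{strictly feasible} if some feasible point has every $P_k(l)\succ0$.
When $\Sigma_k\succ0$, we call \eqref{eq:lmi} \emph{tight} if $\hat Y_k(l)=\hat U_k(l)\hat\Sigma_k^{-1}\hat U_k(l)\tp$, and we recover $\hat K_k(l) := \hat U_k(l)\hat\Sigma_k^{-1} = [\,K_k(l)\ \ \tilde v_k(l)\,]$.
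The policy of the pair is
\begin{equation}\label{eq:policy}
  \bfu_k = v_k + K_k(J_k)(\bfx_k-\mu_k)+\tilde v_k(J_k) = v_k+\hat K_k(J_k)\zeta_k .
\end{equation}

With $C^{ij}$ the sum of the optimal values of \eqref{eq:QP} and \eqref{eq:SDP}, the pairs are coupled by the LP
\begin{equation}\label{eq:LP}
  \min_{\lambda_{ij}\ge0}\ \sum_{i,j}\lambda_{ij}C^{ij}\ \ \mathrm{s.t.}\ \ \sum_j\lambda_{ij}=\alpha^0_i,\ \ \sum_i\lambda_{ij}=\alpha^f_j .
\end{equation}
Let $p^{ij}_k$ be the density of $\bfx_k$ when the policy of $(i,j)$ is run from $\Ncal(\mu^0_i,\Sigma^0_i)$, with respect to any measure that dominates these laws for all pairs.
Using independent randomization, the controller draws the pair with probability
\begin{equation}\label{eq:draw}
  \gamma_{ij}(\bfx_k)=\frac{\lambda_{ij}\,p^{ij}_k(\bfx_k)}{\sum_{i',j'}\lambda_{i'j'}\,p^{i'j'}_k(\bfx_k)},
\end{equation}
either once at $k=0$ \cite{balci2024density} or at every step \cite{rapakoulias2026}.

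\subsection{The Exchange and the Main Result}

If $2Az+Bu=0$, the input $u$ sends $z$ to $-Az$, while no input at all sends it to $Az$.
Both images have the same outer product, so in second moments this input is wasted.
Excess rank always produces such an input.

\begin{lem}\label{lem:exchange}
Let $A\in\R^{r\times r}$ be invertible, $B\in\R^{r\times m}$, and $F=[\,A\ \ B\,]$.
Let $P\succeq0$ have size $r+m$ and $\rank P>r$.
Then there are $\varepsilon>0$, $z$, and $u\neq0$ with $2Az+Bu=0$ such that
\begin{equation}\label{eq:exchange}
  P' := P-\varepsilon\begin{bmatrix}0 & zu\tp\\ uz\tp & uu\tp\end{bmatrix}
\end{equation}
satisfies $P'\succeq0$ and $FP'F\tp=FPF\tp$.
\end{lem}
\begin{proof}
Since $\range(P)$ has dimension greater than $r$, it contains a nonzero solution $\xi=(z,u)$ of the $r$ linear equations $2Az+Bu=0$.
As $A$ is invertible, $u\neq0$.
With $\eta := (z,0)$, we have $P'=P-\varepsilon\xi\xi\tp+\varepsilon\eta\eta\tp$.
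Hence \eqref{eq:range} gives $P'\succeq0$, and $F\xi=-Az=-F\eta$ gives $FP'F\tp=FPF\tp$.
\end{proof}

\begin{prop}\label{prop:main}
Let Assumptions~\ref{as:noise} and~\ref{as:inv} hold, and let \eqref{eq:QP} and \eqref{eq:SDP} be feasible for every pair.
\begin{enumerate}
\item[(a)] Every optimum of \eqref{eq:SDP} has $\rank P_k(l)\le n+1$ for all $k,l$, and \eqref{eq:lmi} is tight wherever $\Sigma_k\succ0$.
\item[(b)] The programs \eqref{eq:QP}, \eqref{eq:SDP}, and \eqref{eq:LP} have optima.
\item[(c)] For any such optima with all $\Sigma^{ij}_k\succ0$, the policy \eqref{eq:policy} attains \eqref{eq:terminal} and the weights $\alpha^f_j$ under either drawing rule.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Suppose $\rank P_k(l)>n+1$, and replace $P_k(l)$ by \eqref{eq:exchange}, applied to the invertible matrix $\hat A_k(l)$ and to $\hat B_k$.
The last row of $2\hat A_k(l)z+\hat B_ku=0$ reads $z_{n+1}=0$, so $\tilde v_k(l)$ is unchanged.
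So are $\hat\Sigma_k$ and $F_k(l)P_k(l)F_k(l)\tp$.
The new point is therefore feasible, and its cost is lower by $\varepsilon\alpha_{k,l}u\tp R_ku>0$, a contradiction.
If $\Sigma_k\succ0$, the block $\hat\Sigma_k$ already has rank $n+1$, so its Schur complement in $P_k(l)$ is zero, which is tightness.

(b) The feasible sets of \eqref{eq:QP} and \eqref{eq:SDP} are closed and nonempty.
A bound on the cost bounds $\mu_k$, $v_k$, and the trace of each $P_k(l)\succeq0$, so both minima are attained.
The feasible set of \eqref{eq:LP} is compact and contains $\lambda_{ij}=\alpha^0_i\alpha^f_j$.

(c) Run the policy of one pair from $\Ncal(\mu^0_i,\Sigma^0_i)$.
Subtracting \eqref{eq:mean} from \eqref{eq:sys} gives, on $\{J_k=l\}$,
\begin{equation*}
  \zeta_{k+1}=F_k(l)\big(\zeta_k,\hat K_k(l)\zeta_k\big)+\hat G_k(\bfw_k-\mu_{\bfw_k,l}).
\end{equation*}
If $\E[\zeta_k\zeta_k\tp]=\hat\Sigma_k$, as is true at $k=0$, then $(\zeta_k,\hat K_k(l)\zeta_k)$ has second moment $P_k(l)$ by (a).
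Since $\zeta_k$ is independent of $(J_k,\bfw_k)$, the moment $\E[\zeta_{k+1}\zeta_{k+1}\tp]$ is the right side of \eqref{eq:rec}, which is $\hat\Sigma_{k+1}$.
By induction $\E[\zeta_T\zeta_T\tp]=\blkdiag(\Sigma^f_j,1)$, so $p^{ij}_T$ has mean $\mu^f_j$ and covariance $\Sigma^f_j$.

Now draw the pair.
By the row sums in \eqref{eq:LP} and by \eqref{eq:draw}, the pair and $\bfx_0$ have joint density $\lambda_{ij}p^{ij}_0$.
Each step of the closed loop turns $\lambda_{ij}p^{ij}_k$ into $\lambda_{ij}p^{ij}_{k+1}$.
A redraw preserves the joint density, because \eqref{eq:draw} is its conditional law of the pair given the state.
The last pair and $\bfx_T$ thus have joint density $\lambda_{ij}p^{ij}_T$, which gives \eqref{eq:terminal} and $\Pr(j)=\sum_i\lambda_{ij}=\alpha^f_j$.
\end{proof}

Proposition~\ref{prop:main} is \cite[Prop.~1]{source} with feasibility in place of strict feasibility, together with a rank bound.
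The new argument is Lemma~\ref{lem:exchange} and part (a).
Parts (b) and (c) are the routine steps of \cite{source}, written out for completeness.

The exchange fixes every $\Sigma_k$ and $\tilde v_k(l)$ and can only decrease $\hat Y_k(l)$ in the Loewner order.
Part (a) therefore holds, with the same proof, after adding any constraints on the $\Sigma_k$ and $\tilde v_k(l)$, convex or not, and any constraints on $\hat Y_k(l)$ that are preserved when it decreases.

\section{Positive Definiteness of the\\ Optimal Covariances}\label{sec:pd}

Both \cite[Prop.~1]{source} and Proposition~\ref{prop:main} speak of optima with $\Sigma_k\succ0$, since tightness and the gains are defined through $\Sigma_k^{-1}$.
The following supplement, which Section~\ref{sec:method} does not use, shows that under the hypotheses of \cite{source} this excludes no optimum.

\begin{prop}\label{prop:pd}
Let Assumption~\ref{as:inv} hold and fix a pair.
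If every $G_k$ has full row rank, or if \eqref{eq:SDP} is strictly feasible, then every optimum of \eqref{eq:SDP} has $\Sigma_k\succ0$ for all $k$.
\end{prop}
\begin{proof}
In the first case, $\Sigma_0\succ0$ and \eqref{eq:rec} gives $\Sigma_{k+1}\succeq\sum_l\alpha_{k,l}G_k\Sigma_{\bfw_k,l}G_k\tp\succ0$.

In the second, suppose an optimum has $\Sigma_k\succ0$ and $\Sigma_{k+1}$ singular.
Fix $l$ and write $P=P_k(l)$ and $F=F_k(l)$.
By \eqref{eq:rec}, $FPF\tp$ is singular, so $F$ maps $\range(P)$, of dimension at least $n+1$, onto a space of dimension at most $n$.
Hence $F\xi=0$ for some nonzero $\xi=(z,u)\in\range(P)$.
As before, $u\neq0$ and $z_{n+1}=0$.
Let $s := (0,u)$.

For $0<t\le1/2$, take the convex combination of the optimum and a strictly feasible point with weights $1-t^2$ and $t^2$.
It is feasible, and its cost exceeds the optimal one by $O(t^2)$.
By \eqref{eq:range}, there is $c>0$, independent of $t$, such that its matrix $P_t$ at $(k,l)$ satisfies
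\begin{equation*}
  P_t\succeq c\,(\xi\xi\tp+t^2ss\tp)\succeq ct\,(\xi s\tp+s\xi\tp).
\end{equation*}
Subtracting the right side from $P_t$ preserves \eqref{eq:lmi}, $\hat\Sigma_k$, $\tilde v_k(l)$, and $FP_tF\tp$, and lowers the cost by $2ct\,\alpha_{k,l}u\tp R_ku$.
For small $t$ this contradicts optimality.
Induction from $\Sigma_0\succ0$ completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

To see the exchange, take $r=m=A=B=1$ and $P=\operatorname{diag}(1,3)$.
This describes an input of variance $3$ that is uncorrelated with the state, and $FPF\tp=4$.
With $(z,u)=(1,-2)$, \eqref{eq:exchange} becomes
\begin{equation*}
  P'=\begin{bmatrix}1 & 2\varepsilon\\ 2\varepsilon & 3-4\varepsilon\end{bmatrix},\qquad FP'F\tp=4 .
\end{equation*}
This matrix remains positive semi-definite up to $\varepsilon=1/2$.
There it has rank one and describes a unit feedback gain, which reaches the same variance at a third of the input cost.

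Next, we construct targets outside the scope of \cite[Prop.~1]{source}.
Take one pair with feasible \eqref{eq:QP}, and let $G_k=I_n$ and $B_{T-1}\ne0$, as for the double integrator of \cite{source}.
Choose $y$ with $b := B_{T-1}\tp y\neq0$, set $\hat K_k(l)=0$ for $k<T-1$, and set
\begin{equation*}
  \hat K_{T-1}(l)=-\frac{b\,y\tp}{b\tp b}\,[\,A_{T-1}\ \ d_{T-1}(l)\,].
\end{equation*}
Let $\Sigma^f\succ0$ be the terminal covariance of this policy.
Its moments are feasible for \eqref{eq:SDP}, because $\sum_l\alpha_{k,l}d_k(l)=0$.
The last input cancels everything along $y$ except the noise within the current component, so
\begin{equation*}
  y\tp\Sigma^fy=\textstyle\sum_l\alpha_{T-1,l}\;y\tp\Sigma_{\bfw_{T-1},l}\,y .
\end{equation*}
Evaluating \eqref{eq:rec} at $\hat y := (y,0)$ then shows that every feasible point has $P_{T-1}(l)F_{T-1}(l)\tp\hat y=0$ for all $l$.
Since $F_{T-1}(l)\tp\hat y\ne0$, the SDP is not strictly feasible.

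The first $n$ rows of the same identity give $y\tp(A+BK)=0$, where $A$, $B$, and $K$ are taken at step $T-1$ and label $l$.
Thus $\det(I+KA^{-1}B)=\det(A+BK)/\det A=0$.
The proof in \cite{source} rests on a multiplier $\Omega$ with $\alpha_{T-1,l}R_{T-1}=\Omega\,(I+KA^{-1}B)$, and no such $\Omega$ exists here.
Propositions~\ref{prop:main} and~\ref{prop:pd} nevertheless show that every optimum is tight and that its policy attains the target.

\section{Conclusion}

This letter reproves the main result of \cite{source} without duality.
With invertible state matrices and positive label probabilities, a moment matrix of excess rank contains a wasted input, and one exchange removes it without moving any state covariance.
Proposition~\ref{prop:main} deduces tightness and, for known labels, the terminal moments at every optimum with positive-definite state covariances.
Proposition~\ref{prop:pd} shows that all optima are of this kind under strict feasibility or when every $G_k$ has full row rank.

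\end{document}
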